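# A Direct Proof of the Stability of Selected User-Equilibrium Route Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a theorem of Lu and Nie on user equilibrium (UE) traffic assignment. Suppose that the link cost function is jointly continuous and strictly monotone in the link flow, and that a UE route flow is selected by maximizing an objective that is jointly continuous and strictly concave in the route flow. The theorem says that the selected flow exists, is unique, and depends continuously on the travel demand and the cost parameters. We prove continuity by adding one fixed vector to a convergent sequence of selected flows, and using the shifted flows to test both equilibrium and optimality. No error bound for polyhedra and no theory of multifunctions is needed. Continuity of the UE link flow and of the set of UE route flows, on which the original proof rests, follow as corollaries under the same assumptions on the costs.

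Keywords: traffic assignment; user equilibrium; continuous selection; maximum entropy

## 1 Introduction

The user-equilibrium traffic assignment problem (UE-TAP) describes how travelers spread over a congested network when each takes a cheapest route (Beckmann, McGuire & Winsten 1956). With continuous and strictly monotone link costs, it determines the flow on every link (Smith 1979). It generally leaves the route flows undetermined, so an analyst who needs them must adopt a selection rule. The best-known rule picks the maximum entropy user equilibrium (MEUE) route flow (Rossi, McNeil & Hendrickson 1989). A rule is called *stable* if its output is a continuous function of the travel demand and the cost parameters.

Continuity of the link flow was studied by Hall (1978) and by Dafermos & Nagurney (1984). For route flows, Lu & Nie (2010, Theorem 5) proved that, with such costs, maximizing any continuous objective that is strictly concave in the route flow is a stable rule. Their proof starts from the theorem that a multifunction with a polyhedral convex graph is Lipschitz continuous on its domain (Rockafellar & Wets 1998, Example 9.35), a form of the error bound of Hoffman (1952). It then has three stages:

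1. The Lipschitz theorem and a subsequence argument give continuity of the UE link flow.
2. A second application of that theorem gives inner and outer semicontinuity of the set of UE route flows.
3. A second subsequence argument, of the kind used in the maximum theorem of Berge (1963), gives continuity of the maximizer.

Related work treats selection under linear constraints whose right-hand side is given. Continuity of the entropy maximizer on a simplex goes back to Barndorff-Nielsen (1978). Weis (2014) and Rodman, Spitkovsky, Szkoła & Weis (2016) handle general objectives through the openness of a linear map restricted to a convex body. Closest to our method is the work of Shell (1999) and Akemann, Shell & Weaver (2001) on *locally nonconical* sets. These are the closed convex sets $C$ such that, for any $y,z\in C$, all points of $C$ sufficiently near $y$ stay in $C$ when shifted by $(z-y)/2$. This half shift, and its use to obtain continuous right inverses of linear maps, belong to that literature. Such results could replace the last two stages above, but the first stage would still be needed to show that the right-hand side varies continuously.

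The contribution of this paper is the observation that a single half shift does the work of all three stages. Inserted in the equilibrium condition, the shift is seen to leave every link flow unchanged. Inserted next in the optimality condition, it is seen to vanish. The Lipschitz theorem is replaced by a check of signs, and there is only one subsequence argument. Apart from elementary analysis, we quote only Brouwer's fixed point theorem, and only for the classical fact that an equilibrium exists for fixed data.

Section 2 shows the shift on a small network. Section 3 contains the proof and does not depend on the example. Section 4 concludes.

## 2 An illustrative example

Links 1 and 2 join an origin to an intermediate node, and links 3 and 4 join that node to a destination. The four routes, in order, use the link pairs $(1,3)$, $(1,4)$, $(2,3)$ and $(2,4)$. The demand is 2, and the link costs are
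$$f(u,x)=x+(1-u,\;1+u,\;1,\;1),\qquad 0\le u\le 1 .$$
Every link costs 2 at $x=(1+u,1-u,1,1)$, so this is the UE link flow. The UE route flows are
$$(z,\;1+u-z,\;1-z,\;z-u),\qquad u\le z\le 1 .$$
Consider the rule that selects the UE route flow nearest to $q^*=(0,1,1,0)$. At $u=0$ it selects $q^*$ itself.

For $u=1/n$, the flows $q^n=(1,\,1/n,\,0,\,1-1/n)$ are UE route flows, and they converge to $\bar q=(1,0,0,1)\ne q^*$. A stability proof must exclude such a sequence by finding better UE route flows *for the perturbed data*. The flow $q^*$ will not do, since it is not an equilibrium for $u>0$. The full shift also fails, since
$$q^n+(q^*-\bar q)=(0,\;1+1/n,\;1,\;-1/n)$$
has a negative entry for every $n$. The half shift gives
$$q^n+\tfrac12(q^*-\bar q)=\left(\tfrac12,\;\tfrac12+\tfrac1n,\;\tfrac12,\;\tfrac12-\tfrac1n\right),$$
which is a UE route flow for every $n\ge2$. Its distance from $q^*$ tends to 1, whereas that of $q^n$ tends to 2. Hence the rule does not select $q^n$ for large $n$.

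## 3 Stability analysis

Theorem 1 is Theorem 5 of Lu & Nie (2010), with the same hypotheses and conclusions. Corollary 2 recovers their Theorems 1 and 2 from it, and Corollary 3 is their result on the MEUE route flow.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Continuity is always relative to the domain of the function. Two standard facts about a nonempty compact convex set $C$ in a Euclidean space are used, both for existence only.

- Every continuous map from $C$ to $C$ has a fixed point (Brouwer's theorem).
- The nearest-point projection $\Pi$ onto $C$ is continuous, and $\langle y-\Pi(y),\,z-\Pi(y)\rangle\le0$ for all $y$ and all $z\in C$.

### 3.1 Notation and formulation

The network has $\alpha$ links, a set $\mathcal W$ of $\omega$ origin-destination (OD) pairs, and a set $\mathcal P$ of $\pi$ routes. The routes serving the pair $w$ form the set $\mathcal P_w$. Let $\Lambda\in\{0,1\}^{\omega\times\pi}$ and $\Delta\in\{0,1\}^{\alpha\times\pi}$ be the OD-route and link-route incidence matrices. For a demand $d\in\mathbb R^\omega$, the feasible route flows and link flows form the sets
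$$K(d)=\{q\in\mathbb R^\pi_+\mid \Lambda q=d\},\qquad S(d)=\{\Delta q\mid q\in K(d)\}.$$
Both are convex. Both are compact, since
$$0\le q_p\le d_w\qquad\text{for } q\in K(d),\ p\in\mathcal P_w. \tag{1}$$

The link cost function is $f:U\times\mathbb R^\alpha_+\to\mathbb R^\alpha$, where $U\subset\mathbb R^m$ is an arbitrary parameter set. The admissible inputs form the set
$$\Omega=U\times\{d\mid S(d)\neq\emptyset\}.$$
In particular, zero demands are allowed. A *UE link flow* under $(u,d)\in\Omega$ is a point $x\in S(d)$ such that
$$\langle f(u,x),\,x'-x\rangle\ge0\qquad\text{for all }x'\in S(d). \tag{2}$$
A *UE route flow* is a point $q\in K(d)$ for which $\Delta q$ is a UE link flow, that is,
$$\langle f(u,\Delta q),\,\Delta(r-q)\rangle\ge0\qquad\text{for all }r\in K(d). \tag{3}$$
We denote the set of UE route flows by $Q(u,d)$. By definition, whether a point of $K(d)$ lies in $Q(u,d)$ depends only on its link flow.

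### 3.2 Continuity of the selected UE route flow

**Theorem 1** (Lu and Nie). *Make the following assumptions.*

*(a) The function $f$ is continuous on $U\times\mathbb R^\alpha_+$ and strictly monotone in the link flow:*
$$\langle f(u,x)-f(u,x'),\,x-x'\rangle>0\qquad\text{for all }u\in U\text{ and all distinct }x,x'\in\mathbb R^\alpha_+ .$$

*(b) The real-valued function $F$ is continuous on a set $\operatorname{dom}F\subset\mathbb R^\omega\times\mathbb R^\pi$ that contains $(d,q)$ whenever $(u,d)\in\Omega$ and $q\in Q(u,d)$. For each $d$, the function $F(d,\cdot)$ is strictly concave.*

*Then for every $(u,d)\in\Omega$ the function $F(d,\cdot)$ has exactly one maximizer $q(u,d)$ on $Q(u,d)$, and $q(\cdot,\cdot)$ is continuous on $\Omega$.*

*Proof.* **Existence and uniqueness.** This part is the classical argument (Smith 1979, Kinderlehrer & Stampacchia 1980). Fix $(u,d)\in\Omega$ and let $\Pi$ be the projection onto $S(d)$. The map $x\mapsto\Pi(x-f(u,x))$ has a fixed point $x\in S(d)$, and the projection inequality with $y=x-f(u,x)$ is exactly (2). If $x'$ is also a UE link flow, adding the two instances of (2) gives $\langle f(u,x)-f(u,x'),x-x'\rangle\le0$, so $x'=x$. Thus $Q(u,d)=\{q\in K(d)\mid\Delta q=x\}$ is nonempty, compact and convex. By (b), $F(d,\cdot)$ has exactly one maximizer on it.

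**Continuity.** Let $(u^n,d^n)\to(u,d)$ in $\Omega$, and put $q^n=q(u^n,d^n)$ and $q^*=q(u,d)$. The sequence $\{q^n\}$ is bounded by (1), so it is enough to show that each convergent subsequence has limit $q^*$. Pass to such a subsequence, call its limit $\bar q$, and note that $\bar q\in K(d)$. Set
$$h=\tfrac12(q^*-\bar q).$$
Then
$$q^n+h\in K(d^n)\qquad\text{for all large }n. \tag{4}$$
Indeed, $\Lambda h=0$. If $h_p\ge0$, then $q^n_p+h_p\ge0$. If $h_p<0$, then $q^n_p+h_p\to\bar q_p+h_p=q^*_p-h_p>0$.

Apply (3) under $(u^n,d^n)$ to $q^n$ with $r=q^n+h$, and let $n\to\infty$. Apply (3) also under $(u,d)$ to $q^*$ with $r=\bar q$. The results are
$$\langle f(u,\Delta\bar q),\,\Delta h\rangle\;\ge\;0\;\ge\;\langle f(u,\Delta q^*),\,\Delta h\rangle .$$
Since $2\Delta h=\Delta q^*-\Delta\bar q$, strict monotonicity forces $\Delta h=0$.

Hence $q^n+h$ has the same link flow as $q^n$, and by (4) it lies in $Q(u^n,d^n)$ for large $n$. Likewise, the points $\bar q$ and $\bar q+h=\frac12(\bar q+q^*)$ of $K(d)$ have the same link flow as $q^*$, so they lie in $Q(u,d)$. Optimality of $q^n$ gives $F(d^n,q^n)\ge F(d^n,q^n+h)$. These arguments of $F$ and their limits all lie in $\operatorname{dom}F$, so
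$$F(d,\bar q)\;\ge\;F\bigl(d,\tfrac12(\bar q+q^*)\bigr). \tag{5}$$
If $\bar q\ne q^*$, strict concavity and optimality of $q^*$ give
$$F\bigl(d,\tfrac12(\bar q+q^*)\bigr)>\tfrac12F(d,\bar q)+\tfrac12F(d,q^*)\ge F(d,\bar q),$$
which contradicts (5). Therefore $\bar q=q^*$. □

### 3.3 Continuity of the link flow and of the equilibrium set

The two intermediate results of the original proof now follow from a particular choice of objective. Continuity of the multifunction $Q$ at $(u^0,d^0)\in\Omega$ means that two properties hold for every sequence $(u^n,d^n)\to(u^0,d^0)$ in $\Omega$:

(i) each point of $Q(u^0,d^0)$ is the limit of some sequence $q^n\in Q(u^n,d^n)$;

(ii) each convergent sequence $q^n\in Q(u^n,d^n)$ has its limit in $Q(u^0,d^0)$.

**Corollary 2.** *Under assumption (a), there is a unique UE link flow $x(u,d)$ for each $(u,d)\in\Omega$. The function $x(\cdot,\cdot)$ and the nonempty-valued multifunction $Q$ are continuous on $\Omega$.*

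*Proof.* Existence and uniqueness were shown above using only (a). Take $(u^0,d^0)\in\Omega$ and $q^0\in Q(u^0,d^0)$, and apply Theorem 1 with $F(d,q)=-\|q-q^0\|^2$. The resulting selection is continuous and satisfies $q(u^0,d^0)=q^0$. This proves (i), and shows that $x(u,d)=\Delta q(u,d)$ is continuous. For (ii), take limits in $q^n\ge0$, $\Lambda q^n=d^n$ and $\Delta q^n=x(u^n,d^n)$. □

### 3.4 Continuity of the MEUE route flow

The entropy of a route flow $q\in K(d)$ is
$$E(d,q)=-\sum_{w\in\mathcal W}\sum_{p\in\mathcal P_w}q_p\ln(q_p/d_w),$$
where terms with $q_p=0$ count as zero.

**Corollary 3.** *Under assumption (a), $E(d,\cdot)$ has a unique maximizer on $Q(u,d)$ for each $(u,d)\in\Omega$, and this maximizer is continuous on $\Omega$.*

*Proof.* The function $\varphi(t)=t\ln t$, with $\varphi(0)=0$, is continuous and strictly convex on $[0,\infty)$. Hence
$$F(d,q)=\sum_{w\in\mathcal W}\varphi(d_w)-\sum_{p\in\mathcal P}\varphi(q_p)$$
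satisfies (b) with $\operatorname{dom}F=\mathbb R^\omega_+\times\mathbb R^\pi_+$. For $q\in K(d)$ we have $\sum_{p\in\mathcal P_w}q_p=d_w$, so $E(d,q)=F(d,q)$. Apply Theorem 1. □

## 4 Discussion

The main difficulty in proving stability is to find UE route flows for the perturbed data with which the selected flows can be compared. The original proof constructs flows converging to any prescribed unperturbed flow, first in the space of link flows and then in the space of route flows. Both constructions use the polyhedral Lipschitz theorem. The proof above needs less, because strict monotonicity and strict concavity each detect a discrepancy after a move only halfway toward $q^*$. Such a move can be made by a translation that does not depend on $n$, and its feasibility is the sign check following (4).

The argument is qualitative, as is the theorem. It gives no modulus of continuity for the selected flow. Error bounds remain the natural tool for a quantitative sensitivity analysis, but they are not needed to prove stability.

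## References

Akemann, C. A., Shell, G. C. & Weaver, N. (2001), 'Locally nonconical convexity', *Journal of Convex Analysis* **8**.

Barndorff-Nielsen, O. (1978), *Information and Exponential Families in Statistical Theory*, Wiley, Chichester.

Beckmann, M., McGuire, C. B. & Winsten, C. B. (1956), *Studies in the Economics of Transportation*, Yale University Press, New Haven.

Berge, C. (1963), *Topological Spaces*, Oliver and Boyd, Edinburgh.

Dafermos, S. & Nagurney, A. (1984), 'Sensitivity analysis for the asymmetric network equilibrium problem', *Mathematical Programming* **28**(2), 174–184.

Hall, M. A. (1978), 'Properties of the equilibrium state in transportation networks', *Transportation Science* **12**(3), 208–216.

Hoffman, A. J. (1952), 'On approximate solutions of systems of linear inequalities', *Journal of Research of the National Bureau of Standards* **49**(4), 263–265.

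Kinderlehrer, D. & Stampacchia, G. (1980), *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York.

Lu, S. & Nie, Y. (2010), 'Stability of user-equilibrium route flow solutions for the traffic assignment problem', *Transportation Research Part B* **44**(4), 609–617. Theorem numbers refer to the manuscript dated September 9, 2009.

Rockafellar, R. T. & Wets, R. J.-B. (1998), *Variational Analysis*, Springer-Verlag, Berlin.

Rodman, L., Spitkovsky, I. M., Szkoła, A. & Weis, S. (2016), 'Continuity of the maximum-entropy inference: convex geometry and numerical ranges approach', *Journal of Mathematical Physics* **57**, 015204. arXiv:1502.02018.

Rossi, T., McNeil, S. & Hendrickson, C. (1989), 'Entropy model for consistent impact-fee assessment', *Journal of Urban Planning and Development* **115**(2), 51–63.

Shell, G. C. (1999), 'On the geometry of locally nonconical convex sets', *Geometriae Dedicata* **75**, 187–198.

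Smith, M. J. (1979), 'The existence, uniqueness and stability of traffic equilibria', *Transportation Research Part B* **13**, 295–304.

Weis, S. (2014), 'Continuity of the maximum-entropy inference', *Communications in Mathematical Physics* **330**, 1263–1292. arXiv:1202.3116.
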